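# THE DEPTH OF THE VALUE FUNCTION OF A BLOCK-STRUCTURED INTEGER PROGRAM

Claude

*Autonomous unpublished manuscript*

For a fixed constraint matrix, the value function of an integer program is a Gomory function, and one depth of nested ceilings serves all right-hand sides. This depth equals the Chvátal rank of the matrix. We determine when it is also independent of the size of the matrix, for every class of matrices with bounded entries and bounded primal or dual treedepth.

Call a block defective if, on some face of its integer hull, its contribution to the linking rows obeys a congruence that fails for other integer points of the affine hull of that face. Our results are: (1) with bounded entries and bounded primal treedepth, the depth is always bounded; (2) with bounded entries and bounded dual treedepth, it is bounded if and only if the matrices do not contain arbitrarily many linked copies of a defective block, and finitely many such blocks suffice as obstructions; (3) $n$ linked copies of a defective block force $\Omega(n)$ rounds, even of split cuts or of lattice cuts of any fixed dimension. The upper bounds are not explicit.

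*Key words:* Integer Programming, Gomory Functions, Chvátal Rank, Stochastic Programs, $n$-Fold Programs.

## 1. Introduction

Let $A$ be an integer matrix, and let $G_c(b)$ be the optimal value of

$$\min\ cx,\qquad Ax=b,\quad x\ge 0,\ x \text{ integer}. \tag{1.1}$$

Blair and Jeroslow (1982) proved that $G_c$ agrees, wherever (1.1) is consistent, with a *Gomory function*: a function built from linear ones by sums, non-negative multiples, maxima and ceilings. A second Gomory function tests consistency. They described this as a 'hyper-finiteness' result, since the amount of rounding needed does not depend on $b$. In polyhedral terms, a fixed number $\rho(A)$ of rounds of Chvátal–Gomory cuts produces the integer hull for every $b$.

Large programs usually come in families, in which scenarios, machines or commodities are added while the individual blocks stay small. We ask when $\rho(A)$ stays bounded along such a family, and answer the question for the two standard kinds of block structure, with bounded entries.

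If the blocks are linked by common *variables*, as in multistage stochastic programs, then $\rho(A)$ is always bounded. The integer hull is in fact determined by subsystems of bounded size.

If the blocks are linked by common *rows*, there is an obstruction. Let $T$ be the tetrahedron with vertices $000$, $110$, $101$, $011$. Take $n$ points of $T$, with $n$ odd, and require all their coordinates to add up to $n$. There is no integer solution, because each vertex of $T$ has an even coordinate sum. But this congruence does not hold on the affine hull of $T$, and we shall see that cutting planes need $\Omega(n)$ rounds to exploit it. Our main result is that this phenomenon is the only obstruction, at any fixed number of levels of nesting (Theorem 2.8).

It follows that the rank of the $n$-fold product of a fixed block is either bounded or at least linear in $n$. It also follows that, in the classes considered, split cuts need a bounded number of rounds only when Chvátal–Gomory cuts do.

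The general bound $\rho(A)\le (n\Delta)^{O(n^2)}$, for $n$ columns and entries at most $\Delta$, comes from Cook et al. (1986); see Eisenbrand and Rothvoss (2025). The recent bounds of Del Pia (2026) for the 0/1 cube, and of Bhardwaj and Narayanan (2026) for split rank, also grow with the dimension. Benchetrit et al. (2018) characterize the 0/1 sets all of whose relaxations in the cube have bounded rank; here the relaxation is given and the variables are general integers.

For block-structured matrices, dimension-free bounds are known for Graver bases (Hemmecke and Schultz, 2003; Aschenbrenner and Hemmecke, 2007; De Loera et al., 2008; Eisenbrand et al., 2019), and we rely on them throughout. They are also known for proximity (Cslovjecsek et al., 2021) and for the period with which the value function is convex (Ligthart, 2026). These quantities are bounded for the tetrahedra above, so they do not control $\rho(A)$.

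We leave three matters open. Our upper bounds are not explicit. When the rank is unbounded, we do not determine its exact growth. Programs that have both linking rows and linking variables are not classified.

Section 2 gives the definitions and states the main theorem. Section 3 proves the lower bound. Section 4 develops three tools for programs with linking rows, and Section 5 uses them to prove the upper bound. Section 6 treats linking variables, and Section 7 gives examples.

Right-hand sides are integer throughout. We write $P$ for the linear relaxation of a system and $X$ for its set of integer solutions. A quantity is *bounded* if its size is at most a function of the parameters named in the statement being proved. For vectors, size means the maximum norm unless we say otherwise.

## 2. Depth, block structure and defects; general background

The *depth* of an expression for a Gomory function is the largest number of nested ceilings in it. A *Chvátal function* is a Gomory function built without maxima. Every Gomory function is a maximum of finitely many Chvátal functions of no greater depth (Blair and Jeroslow, 1982, proof of Proposition 2.18).

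The Chvátal closure $P^{(1)}$ of a polyhedron $P$ is obtained by imposing $\pi x\ge\lceil\beta\rceil$ whenever $\pi$ is integer and $\pi x\ge\beta$ holds on $P$. Its iterates are $P^{(j)}$. We say that $P$ is *refuted in $j$ rounds* if $P^{(j)}=\emptyset$.

For $\kappa\ge1$, the *$\kappa$-lattice closure* of $P$ (Dash et al., 2020) is

$$\bigcap_{\pi}\operatorname{conv}\{x\in P\mid \pi x\in Z^\kappa\},$$

where $\pi$ ranges over integer matrices with $\kappa$ rows. It is contained in the split closure and in the Chvátal closure.

**Definition 2.1.** The *Chvátal rank* $\rho(A)$ is the least $j$ such that $P^{(j)}=\operatorname{conv}X$ in (1.1) for every $b$. The number $\rho_\kappa(A)\le\rho(A)$ is defined in the same way with the $\kappa$-lattice closure.

The following correspondence is implicit in Wolsey (1981) and Cook et al. (1986).

**Proposition 2.2.** *We have $\rho(A)\le j$ if and only if Gomory functions of depth at most $j$ give a consistency test for (1.1) and give $G_c$, on consistent right-hand sides, for every rational $c$ with $G_c(0)>-\infty$.*

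**Proof.** By induction on $j$, the polyhedron $P^{(j)}$ has a description $Mx\ge f(b)$ in which $M$ is a fixed integer matrix and $f$ is a fixed vector of integer-valued Chvátal functions of depth at most $j$. Indeed, the next closure needs only the cuts $\pi x\ge\lceil\lambda f(b)\rceil$ in which $\pi$ is an integer vector of $\{\lambda M\mid 0\le\lambda\le1\}$ and $\lambda$ is a vertex of $\{\lambda\ge0\mid\lambda M=\pi\}$. Farkas' lemma and linear programming duality then give the required functions.

Conversely, let $a_i$ be the columns of $A$. A Chvátal function $f$ of depth at most $j$ satisfies $\sum f(a_i)x_i\ge f(b)$ on $P^{(j)}$, by induction on its formation. Apply this to the Chvátal functions whose maximum is $G_c$, or is the consistency test. ∎

**Proposition 2.3** (Cook et al., 1986; Schrijver, 1986, Chapter 23). *Let $P$ and $R$ be rational polyhedra.*

(i) *$P^{(1)}$ is a rational polyhedron, and $F^{(1)}=P^{(1)}\cap F$ for each face $F$ of $P$.*

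(ii) *An affine map with integer coefficients that sends $P$ into $R$ sends $P^{(j)}$ into $R^{(j)}$.*

(iii) *For each integer matrix $M$ there is a $j$ such that $j$ rounds give the integer hull of $\{x\mid Mx\ge b\}$ for all $b$.*

The next lemma is the basic step of Cook, Coullard and Turán (1987).

**Lemma 2.4.** *Let $\lambda$ be an affine function with integer coefficients, and $m$ an integer. Suppose that $\lambda\le m$ on $P^{(j)}$ and that $P\cap\{\lambda\ge m\}$ is refuted in $i$ rounds. Then $\lambda\le m-1$ on $P^{(j+i+1)}$.*

**Proof.** The face $\lambda=m$ of $P^{(j)}$ is refuted in $i$ rounds. By Proposition 2.3(i), $\lambda<m$ on the polyhedron $P^{(j+i)}$. One more round finishes the proof. ∎

**Definition 2.5.** Let $A$ have entries of absolute value at most $k$. Suppose its variables and equations are distributed over a rooted tree of height at most $d$, each node *owning* at most $k$ of each.

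(i) $A$ is a *tree-fold $(d,k)$-matrix* if each equation involves only variables owned by its node or by descendants of that node.

(ii) $A$ is a *multistage $(d,k)$-matrix* if each equation involves only variables owned by its node or by ancestors of that node.

The number of children of a node is unrestricted. A class of matrices with bounded entries has bounded dual (respectively, primal) treedepth exactly when it consists of tree-fold (respectively, multistage) $(d,k)$-matrices for some fixed $d,k$.

**Proposition 2.6** (see Eisenbrand et al., 2019). *There is a number $g=g(d,k)$ with this property. Every integer vector $z$ in the kernel of a $(d,k)$-matrix is a sum of integer kernel vectors $u$ which lie in a closed orthant containing $z$, and which satisfy $\|u\|_1\le g$ in the tree-fold case and $\|u\|_\infty\le g$ in the multistage case.*

A *move* at $y\in X$ is an integer vector $u$ that satisfies this norm bound and has $y+u\in X$. Thus for every $x\in X$, the vector $x-y$ is a sum of moves at $y$, and adding any partial sum to $y$ gives a point of $X$.

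For a polyhedron $F$ that is the convex hull of its integer points, let $L_F$ be the group of all integer vectors parallel to $F$. Let $\Lambda_F\subseteq L_F$ be the subgroup generated by the differences of integer points of $F$.

**Definition 2.7.** Let $C$ and $D$ be integer matrices with $t$ columns. The pair $(C,D)$ is *defective* if, for some $b$, some non-empty face $F$ of $\operatorname{conv}\{x\in Z^t\mid Dx=b,\ x\ge0\}$ satisfies

$$C\Lambda_F\ne CL_F. \tag{2.1}$$

The *$n$-fold product* of the pair is the matrix of the system

$$Cx_1+\dots+Cx_n=b_0,\qquad Dx_i=b_i\quad(i=1,\dots,n).$$

A matrix *contains* this product if it has the product as a column submatrix, up to zero rows and the order of rows and columns.

Defectiveness is a relative form of the failure of $F$ to be spanning, in the sense of Hofscheier et al. (2018). It persists when rows are added to $C$. It can be tested finitely: the faces through $y$ and their groups are determined by the moves at $y$, and these depend only on the numbers $\min(y_i,g)$.

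**Theorem 2.8.** *Let $\mathcal A$ be a class of integer matrices with bounded entries and with bounded primal treedepth or bounded dual treedepth. The following are equivalent.*

(i) *The value functions and consistency tests of the matrices in $\mathcal A$ are given by Gomory functions of bounded depth.*

(ii) *$\rho$ is bounded on $\mathcal A$.*

(iii) *$\rho_\kappa$ is bounded on $\mathcal A$ for some $\kappa$.*

(iv) *For each defective pair there is an $n$ such that no matrix in $\mathcal A$ contains its $n$-fold product.*

*If the primal treedepth is bounded, all four statements hold.*

Proposition 2.2 gives (i)⇔(ii), and (ii)⇒(iii) is immediate. Theorem 3.1 gives (iii)⇒(iv). Corollary 5.4 and Theorem 6.1 supply the rest.

## 3. Defective blocks force linear rank

We exhibit points that survive many rounds, a method that goes back to Chvátal et al. (1989).

**Theorem 3.1.** *For each defective pair $(C,D)$ and each $\kappa$ there is a $K$ such that $\rho_\kappa(A)\ge n/K-2$ whenever $A$ contains the $n$-fold product of $(C,D)$.*

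**Proof.** Setting the other variables to zero defines a face, so we may take $A$ to be the product itself.

Choose $b$ and $F$ as in (2.1), and $z\in L_F$ with $Cz\notin C\Lambda_F$. Let $S$ be a finite set of integer points of $F$ with the same affine hull as $F$. Let $T=\operatorname{conv}S$, and let $p$ be the average of $S$. Put $U=\max\{\|z\|,\ t\cdot\operatorname{diam}T\}$. Choose a multiple $M$ of $|S|$ so large that $p+u/M\in T$ for every $u$ parallel to $F$ with $\|u\|\le U$. Discard fewer than $M$ blocks, so that $M$ divides $n$.

Put $w=np+z$, and use the right-hand sides $b_i=b$ and $b_0=Cw$. For $y\in S$ we have $np-ny\in\Lambda_F$. Hence no integer solution has all its blocks in $F$. Since $F$ is a face of the integer hull of a block, no point of $F^n$ lies in $\operatorname{conv}X$.

Call $x\in T^n$ *$m$-free* if $\sum x_i=w$ and there are index sets $J\subseteq I$, with $|J|=M$ and $|I|\ge m$, such that

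- $x_i$ is integer for $i\notin I$;
- $x_i=p$ for $i\in I\setminus J$;
- $x_i=p+u/M$ for $i\in J$, for a single vector $u$ with $\|u\|\le U$.

Such points lie in $P$, and taking $u=z$ gives an $n$-free point. Put $K=M+M^{\kappa t+1}$. It suffices to show that, for $m\ge 2K$ and each $\pi$, every $m$-free point $x$ is a convex combination of $(m-K)$-free points $x'$ with $\pi x'$ integer.

Write $\pi=(\pi_1,\dots,\pi_n)$. Classify the indices in $I\setminus J$ by the residue of $\pi_i$ modulo $M$. Split each class into groups of size $M$, with fewer than $M$ indices left over. Let $I'$ be the union of the groups, so that $|I'|\ge m-K$. Let $J'$ be one group, and put $O=I\setminus I'$.

Express each $x_i$, $i\in O$, by convex weights on $S$. The systems of weights that give the same value of $\sum_{i\in O}x_i$ form a polytope. At each of its vertices, at most $t$ blocks use more than one point of $S$. Decompose into vertices, and then round those blocks independently. This writes $(x_i)_{i\in O}$ as the mean of a random element $(x_i')_{i\in O}$ of $S^O$ for which

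$$u'=\sum_{i\in O}(x_i-x_i')$$

always has norm at most $U$. Put $x_i'=p+u'/M$ for $i\in J'$, and $x'_i=x_i$ for all remaining indices.

The point $x'$ is $(m-K)$-free. Its mean is $x$, since $u'$ has mean zero. The vector $u'=w-|I'|p-\sum_{i\notin I'}x_i'$ is integer. Hence on each group the blocks of $x'$ have a common value in $M^{-1}Z^t$, while the matrices $\pi_i$ add up to a multiple of $M$. All other blocks are integer. Therefore $\pi x'$ is integer. ∎

## 4. Some results on tree-fold programs

In this section and the next, a *$(d,k)$-system* is a system (1.1) with a tree-fold $(d,k)$-matrix. In Lemmas 4.1 and 5.3, variables owned by the root may be unrestricted in sign.

The *system of a node* $v$ consists of the equations and variables owned by $v$ and its descendants. Its matrix is $D_v$, its set of integer solutions is $X_v$, and $Q_v=\operatorname{conv}X_v$. The matrix $C_v$ consists of the coefficients of these variables in the equations of the proper ancestors of $v$. We write $x_v$ and $c_v$ for the corresponding parts of vectors.

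Let $Cx=b_0$ be the root equations, and put

$$\hat P=\{x\in P\mid x_j\in Q_j\text{ for each child }j\text{ of the root}\}.$$

A *near-solution* is an integer vector $y$ that satisfies all constraints except possibly the root equations. Its *residual* is $b_0-Cy$. In the proofs of Lemma 4.1 and Theorem 4.3 we move each root variable to a new leaf attached to the root.

Our first lemma is a qualitative form of the proximity theorem of Cslovjecsek et al. (2021).

**Lemma 4.1.** *Consider a $(d,k)$-system.*

(i) *If $\hat P\neq\emptyset$, there is a near-solution with bounded residual.*

(ii) *If $X\ne\emptyset$ and $y$ is a near-solution with residual of norm at most $k$, then some $x\in X$ has $\|x-y\|_1$ bounded.*

(iii) *If $X\neq\emptyset$, $c$ is integer with $\|c\|\le k$, and $\hat x\in\hat P$, then some $x\in X$ has $cx-c\hat x$ bounded above.*

**Proof.** (i) Choose a near-solution $y$ whose residual $e$ has least Euclidean norm $|e|$, and suppose $e\ne0$. Since $\hat P\ne\emptyset$, the vector $e$ is a non-negative combination of vectors $C_ju$, where $u$ is a move of the child $j$ at $y_j$. These are bounded integer vectors in bounded dimension. By Carathéodory's theorem and Cramer's rule, the weights can be chosen with sum at most $\alpha|e|$, where $\alpha$ is bounded.

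Taking inner products with $e$, we find a move with $e\cdot C_ju\ge|e|/\alpha$. Minimality gives $2e\cdot C_ju\le|C_ju|^2$. Thus $|e|$ is bounded.

(ii) Add a non-negative root variable whose column is the residual. Then $(y,1)$ is a solution, and so is $(x^0,0)$ for any $x^0\in X$. In the decomposition of $(x^0-y,-1)$ given by Proposition 2.6, one term has last coordinate $-1$. Add that term to $(y,1)$.

(iii) Add the root equation $cx+\sigma=\lceil c\hat x\rceil$, with a new variable $\sigma\ge0$. Apply (i) to the enlarged system, and then (ii) to the original one. ∎

Theorem 6.2 of Blair and Jeroslow (1982) gives a finite set of objective vectors that describes the integer hull for all $b$. We next show that the size of these vectors does not grow with the number of blocks, whether or not there are defects.

**Lemma 4.2.** *For $j=1,\dots,n$, let $K_j$ be a cone of pairs $(c_j,\Phi)$, with $\Phi\in R^s$, generated by integer vectors of norm at most $\beta$. Then*

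$$K=\{(c_1,\dots,c_n,\Phi)\mid (c_j,\Phi)\in K_j\text{ for all }j\}$$

*is generated by integer vectors of norm bounded in terms of $s$ and $\beta$.*

**Proof.** Fix a point of $K$. For each $j$, the non-negative multipliers on the generators of $K_j$ that produce the last part $\Phi$ form a polyhedron. It is the convex hull of its basic solutions plus the cone of its extreme rays. Each extreme ray has bounded support and can be scaled to have bounded integer entries. It yields a bounded element of $K$ in which only the part $c_j$ can be non-zero.

By convexity, we may therefore assume that each $(c_j,\Phi)$ is a non-negative combination of generators whose last parts are linearly independent.

Consider the cones in $R^s$ that contain $\Phi$ and are generated by integer vectors of norm at most $\beta$. Their intersection is one of boundedly many rational cones. So $\Phi=\sum\alpha_l\Phi^l$, where $\alpha_l\ge0$ and the $\Phi^l$ are bounded integer vectors in this intersection.

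For each $j$, every $\Phi^l$ is a non-negative combination of the independent last parts just selected. The multipliers are bounded and have bounded denominators, and they define a point $(c_j^l,\Phi^l)\in K_j$. Linear independence gives $c_j=\sum\alpha_lc_j^l$. Thus our point is a non-negative combination of the points $(c_1^l,\dots,c_n^l,\Phi^l)\in K$, and one bounded factor clears all their denominators. ∎

For $y\in X$, put $N(y)=\{c\mid cx\ge cy\text{ for all }x\in X\}$. A vector $c$ lies in $N(y)$ exactly when $cu\ge0$ for every move $u$ at $y$.

**Theorem 4.3.** *In a $(d,k)$-system, each cone $N(y)$ is generated by bounded integer vectors. Hence, if $X\neq\emptyset$, then $\operatorname{conv}X$ is defined by inequalities with bounded integer coefficients.*

**Proof.** We use induction on $d$. For $d=0$, the cone is defined by bounded integer vectors in bounded dimension.

Let $d\ge1$. Let $W$ be the set of integer vectors of norm at most $kg$ indexed by the root equations. For a child $j$ and $w\in W$, put

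$$Y_j(w)=\{z\mid y_j+z\in X_j,\ C_jz=w\},$$

and define

$$K_j=\{(c_j,\varphi)\mid \varphi(0)=0,\ \ c_jz\ge\varphi(w)\text{ for all }w\in W,\ z\in Y_j(w)\}.$$

This cone has bounded integer generators. To see this, add to the system of $j$ root variables $\delta_w\ge0$ and the root equations

$$\sum_w\delta_w=1,\qquad C_jx_j-\sum_w w\delta_w=C_jy_j.$$

The new system has height at most $d-1$. Its cone $N$ at the solution with $x_j=y_j$ and $\delta_0=1$ consists of the vectors $(c_j,-\varphi)$ with $c_jz\ge\varphi(w)-\varphi(0)$ for all $w$ and all $z\in Y_j(w)$. Apply the induction hypothesis, and subtract $\varphi(0)$ from each entry of $\varphi$.

Now fix $c\in N(y)$. When $Y_j(w)\neq\emptyset$, let $\varphi_j(w)$ be the minimum of $c_jz$ on $Y_j(w)$. It is finite, since a recession direction of negative cost would contradict $c\in N(y)$. Also $\varphi_j(0)=0$. Put $\varphi_j(w)=0$ when $Y_j(w)=\emptyset$.

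For $w\ne0$, let $E_w$ consist of $g$ children with the least values $\varphi_j(w)$ among those with $Y_j(w)\ne\emptyset$, or of all such children if there are fewer than $g$. Let $\psi(w)$ be the largest of these selected values; put $\psi(w)=0$ if $w=0$ or $E_w=\emptyset$. The union $E$ of the sets $E_w$ has bounded size. The vector $\Phi=((\varphi_j)_{j\in E},\psi)$ has bounded dimension, and:

(a) $(c_j,\varphi_j)\in K_j$ for $j\in E$, and $(c_j,\psi)\in K_j$ for $j\notin E$;

(b) $\psi(w)\ge\varphi_j(w)$ for $j\in E_w$;

(c) $\sum_{j\in E}\varphi_j(w_j)\ge0$ whenever $\sum_{j\in E}w_j=0$ and all $Y_j(w_j)$ are non-empty.

Keep the sets $E_w$ fixed, and regard (a)–(c) as conditions on a variable pair $(c,\Phi)$. By Lemma 4.2, they define a cone with bounded integer generators. It remains to check that they imply $c\in N(y)$.

Let $u$ be a move at $y$, and put $w_j=C_ju_j$. At most $g$ parts $u_j$ are non-zero. If $j\notin E$ and $w_j\ne0$, then $|E_{w_j}|=g$. So we can transfer these contributions $w_j$, one at a time, to distinct children $j'\in E_{w_j}$ with $u_{j'}=0$. By (a) and (b), $cu$ is at least the resulting sum in (c). Hence $cu\ge0$. ∎

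The system of a node may be very large. Our last lemma shows that the defects which matter already occur in a bounded part of it.

Given $c$, call a node $v$ *$c$-defective* if $C_v\Lambda_F\ne C_vL_F$ for some non-empty face $F$ of $Q_v$ that is exposed by a linear combination of $c_v$ and the rows of $C_v$. Write $B_v$ for the matrix $C_v$ with $c_v$ appended as a last row.

**Lemma 4.4.** *Let $v$ be a $c$-defective node of a $(d,k)$-system, where $c$ is integer and $\|c\|\le k$. Then some bounded set of columns of $(C_v,D_v)$ forms a defective pair.*

**Proof.** Take $F$ as in the definition and an integer point $y\in F$. Let $\Gamma$ be the set of vectors $B_vu$, for moves $u$ at $y$ with $y+u\in F$. There are boundedly many possible sets $\Gamma$.

Since $F$ is exposed by a combination of the rows of $B_v$, a move $u$ stays in $F$ exactly when $B_vu\in\Gamma$. These moves generate $\Lambda_F$. So $H=C_v\Lambda_F$ is determined by $\Gamma$, and the tree of $v$ has the following property:

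(∗) the real span of the moves $u$ with $B_vu\in\Gamma$ contains an integer vector $z$ with $C_vz\notin H$.

Order the equations and variables at each node. Label the node with the coefficients of its variables in $c$ and in the equations of itself and its ancestors, and with the numbers $\min(y_i,g)$ for its variables. There are boundedly many labels, and the labelled tree determines the moves. For fixed $\Gamma$, property (∗) passes from a labelled tree to any tree in which it embeds with root, parents and labels preserved, because moves extend by zero.

Trees of bounded height with finitely many labels are well-quasi-ordered by these embeddings. This follows from Higman's lemma (Higman, 1952) by induction on the height. Hence only finitely many trees are minimal with (∗), and the tree of $v$ has a rooted subtree of bounded size with (∗).

Fix the variables outside this subtree at their values in $y$. The same functional exposes a face $F'$ of the integer hull of the remaining system. We have $z\in L_{F'}$ and $\Lambda_{F'}\subseteq\Lambda_F$, so $F'$ satisfies (2.1). ∎

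## 5. Large rank comes from defective blocks

The aim of this section is:

**Theorem 5.1.** *For all $d,k$ there are a number $s$ and a function $f$ with the following property. Let $A$ be a tree-fold $(d,k)$-matrix. Suppose each node has at most $\nu$ children $v$ for which some set of at most $s$ columns of $(C_v,D_v)$ is defective. Then $\rho(A)\le f(\nu)$.*

The method is to replace many similar blocks by their sum. If the aggregated system has no integer solution, we refute it by induction on the height. If it has a solution deep inside certain cones, and the blocks are numerous, we can distribute that solution over the blocks. Otherwise only boundedly many blocks can leave a proper face, and we can examine all candidates in parallel. The distribution step uses the next lemma.

**Lemma 5.2.** *Let a finite set $\Gamma\subset Z^{r+1}$ generate the cone $G$ and the group $\Lambda$. Let $L$ be a group with $\Lambda\subseteq L\subseteq Z^{r+1}\cap\operatorname{span}G$, having the same projection as $\Lambda$ on the first $r$ coordinates. Fix integer facet inequalities $\ell\ge0$ for $G$. There is an $H$ such that, if $Z\in L$ and $\ell(Z)\ge H$ for all $\ell$, then some sum of elements of $\Gamma$ agrees with $Z$ in the first $r$ coordinates and does not exceed it in the last.*

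**Proof.** Let $e$ be the last unit vector. If $e\notin\operatorname{span}G$, the projection is injective on this span, so $L=\Lambda$; put $Z'=Z$. Otherwise $qe\in\Lambda$ for some fixed integer $q>0$, and $Z'=Z-ae\in\Lambda$ for some $a$ with $0\le a<q$.

There is a vector $m_0\in\operatorname{span}G$ such that every point of $(m_0+G)\cap\Lambda$ is a sum of elements of $\Gamma$. Indeed, only finitely many points of $\Lambda$ are combinations of $\Gamma$ with coefficients in $[0,1]$, and a large multiple $m_0$ of the sum of $\Gamma$ translates all of them into the monoid generated by $\Gamma$. For $H$ large enough, $Z'\in m_0+G$. ∎

**Lemma 5.3.** *Consider a $(d,k)$-system, an integer vector $c$ with $\|c\|\le k$, and an integer $\gamma$, such that $P\cap\{cx\le\gamma\}$ has no integer point. Suppose that*

(i) *each node has at most $\nu$ children that are $c$-defective;*

(ii) *for each node $v$ other than the root, $\rho$ rounds take the relaxation of the system of $v$ to $Q_v$.*

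*Then $P\cap\{cx\le\gamma\}$ is refuted in a number of rounds bounded in terms of $d,k,\nu,\rho$.*

**Proof.** We use induction on $d$. The case $d=0$ is Proposition 2.3(iii). Let $d\ge1$. By (ii), it suffices to refute $\hat P\cap\{cx\le\gamma\}$, which we may assume non-empty.

Add the root equation $cx+\sigma=\gamma$, with $\sigma\ge0$, and apply Lemma 4.1(i). We obtain a near-solution $y$ of the original system with bounded residual and with $cy-\gamma$ bounded above.

*Types.* For a child $j$ of the root, let $\Gamma_j$ be the set of vectors $B_ju$, for moves $u$ of $j$ at $y_j$. The cone generated by $\Gamma_j$ contains $B_j(Q_j-y_j)$. For each face $G$ of this cone,

$$F_j(G)=\{x_j\in Q_j\mid B_j(x_j-y_j)\in G\}$$

is a face of $Q_j$ through $y_j$, exposed by a combination of the rows of $B_j$. Put

$$\Lambda(G)=B_j\Lambda_{F_j(G)},\qquad L(G)=B_jL_{F_j(G)}.$$

The group $\Lambda(G)$ is generated by $\Gamma_j\cap G$, and $L(G)$ lies between $\Lambda(G)$ and the group of integer points of $\operatorname{span}G$. The *type* of $j$ consists of $\Gamma_j$ and the groups $L(G)$. There are boundedly many types.

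Fix a basis of each $L(G)$ and integer facet inequalities for each $G$. If $j$ is not $c$-defective, Lemma 5.2 applies to $\Gamma_j\cap G$ and $L(G)$. One bounded integer $H\ge1$ serves all these cases.

*States.* A state consists of a set $E$ of children that includes the $c$-defective ones, a partition of the other children into classes $I_\tau$ of constant type, and a face $G_\tau$ for each class. Its polyhedron is

$$S=\{x\in\hat P\mid cx\le\gamma,\ \ x_j\in F_j(G_\tau)\text{ for all }\tau\text{ and }j\in I_\tau\},$$

and its *weight* is $\sum_\tau(1+\dim G_\tau)$.

We prove, by induction on the weight, that $S$ is refuted in a number of rounds bounded in terms of $d,k,\nu,\rho$, the weight and $|E|$. From now on 'bounded' has this meaning. The lemma follows by starting with $E$ equal to the set of $c$-defective children, one class for each type, and each $G_\tau$ equal to the whole cone.

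*The aggregated system.* Keep the root variables and the systems of the children in $E$. For each class introduce a vector $Z_\tau\in L(G_\tau)$, represented by its unrestricted integer coordinates in the chosen basis. In the root equations and in $cx\le\gamma$, replace

$$\sum_{j\in I_\tau}B_jx_j\quad\text{by}\quad Z_\tau+\sum_{j\in I_\tau}B_jy_j.$$

For each facet inequality $\ell$ of each $G_\tau$, add a variable $s_\ell\ge0$ and the equation $s_\ell=\ell(Z_\tau)$. Let $R$ be the linear relaxation of the result.

Merge the root with the nodes in $E$. The equations of $R$ then form a tree-fold system of height at most $d-1$ with bounded parameters. On the variables of any surviving node other than the root, the objective and the ancestor equations are unchanged, apart from zero rows. Thus (i) and (ii) persist, with a new bounded value of $\nu$. When we apply Proposition 2.6 or Lemma 4.1 to $R$, we turn its objective inequality into a root equation by a slack variable.

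The substitution $Z_\tau=\sum_{j\in I_\tau}B_j(x_j-y_j)$ maps $S$ into $R$. It is the restriction of an affine map with integer coefficients. Indeed, the basis coordinates of $B_jz$ are integer-valued linear functions on $L_{F_j(G_\tau)}$, and this group is a direct summand of the full integer lattice. The image of $S$ even lies in $\hat R$, since a point of $Q_j$ projects into $Q_v$ for each child $v$ of $j$.

Let $g'$ be the constant of Proposition 2.6 for $R$. Let $m$ be the number of variables $s_\ell$, and put $H_1=(1+g')^mH$. There are three cases.

*Case 1: $R$ has no integer point.* By the induction on $d$, it is refuted in a bounded number of rounds. By Proposition 2.3(ii), so is $S$.

*Case 2: $R$ has integer points, and some $s_\ell$ is less than $H_1$ at all of them.* By Lemma 4.1(iii), $s_\ell\le h$ on $\hat R$ for a bounded integer $h$. Let $\ell$ belong to $G_\tau$, and put $\lambda_j(x)=\ell(B_j(x_j-y_j))$ for $j\in I_\tau$. These affine functions have integer coefficients. On $S$ they are non-negative and have sum at most $h$. For $J\subseteq I_\tau$ and integers $a\ge0$ with $|J|+a\le h$, put

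$$S(J,a)=\Big\{x\in S\ \Big|\ \sum_{j\in I_\tau\setminus J}\lambda_j(x)\le a\Big\}.$$

We claim that $S(J,a)$ is refuted in a bounded number $r_a$ of rounds.

The set $S(J,0)$ lies in the polyhedron of the state obtained by adding $J$ to $E$ and replacing $G_\tau$ by its facet $\ell=0$. That state has smaller weight, which gives $r_0$.

Let $a\ge1$ and $j\in I_\tau\setminus J$. On $S(J,a)$ we have $\lambda_j\le a$, and the part where $\lambda_j\ge1$ lies in $S(J\cup\{j\},a-1)$. Applying Lemma 2.4 $a$ times, we obtain $\lambda_j\le0$ after $a(r_{a-1}+1)$ rounds. This holds for all such $j$ at once, so what remains lies in $S(J,0)$. We may therefore take

$$r_a=a(r_{a-1}+1)+r_0.$$

Since $S=S(\emptyset,h)$, this case is complete.

*Case 3: $R$ has integer points, and each $s_\ell$ is at least $H_1$ at one of them.* Number these variables $s_1,\dots,s_m$. We first find an integer point at which all are at least $H$.

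Suppose that $s_1,\dots,s_{i-1}\ge(1+g')^{m-i+1}H$ at some integer point. Decompose into moves the difference to an integer point with $s_i\ge H_1$. Adding at most $(1+g')^{m-i}H$ of these moves makes $s_i\ge(1+g')^{m-i}H$. Each move lowers an earlier variable by at most $g'$, so the earlier variables satisfy the same bound. After $m$ steps we have the desired point.

Next add root equations $s_\ell-s'_\ell=H$, with $s'_\ell\ge0$. The enlarged system is consistent. Taking the old variables from $y$, all $Z_\tau=0$, and all $s_\ell=s_\ell'=0$ gives, with a suitable objective slack, a near-solution with bounded residual. By Lemma 4.1(ii), the enlarged system has an integer solution in which every $Z_\tau$ is bounded.

Lemma 5.2 replaces each $Z_\tau$ by a sum of elements of its set $\Gamma_j$, preserving the root equations and not increasing the cost. There are boundedly many possibilities for $Z_\tau$, so a bounded number $H_2$ of summands suffices.

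If every class had at least $H_2$ members, we could realize each summand by a move in a different child of its class, leaving the other children of the class at $y_j$. This would give an integer point of $P\cap\{cx\le\gamma\}$, contrary to hypothesis. So some class has fewer than $H_2$ members. Move it into $E$. The resulting state has smaller weight, and its polyhedron contains $S$.

At weight zero there are no classes, and the argument shows that only Case 1 can occur. Both inductions are complete. ∎

**Proof of Theorem 5.1.** Let $\beta\ge k$ bound the coefficients in Theorem 4.3 for all $(d,k)$-systems. Let $s$ be the bound of Lemma 4.4 for the parameters $d$ and $\beta$.

Fix $b$. We show, by induction from the leaves, that the relaxation of the system of each node reaches its integer hull in a number of rounds bounded in terms of $d,k,\nu$. Consider one node's system, and suppose that $\rho$ rounds suffice for its proper descendants. Let $P$ and $X$ refer to this system.

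Let $c$ be integer with $\|c\|\le\beta$. By Lemma 4.4, a $c$-defective node of this system has a defective set of at most $s$ columns. That set remains defective when the equations of higher ancestors are restored. So each node has at most $\nu$ children that are $c$-defective, and Lemma 5.3 is available.

If $X=\emptyset$, apply that lemma with $c=0$ and $\gamma=0$. Otherwise, by Theorem 4.3, it suffices to derive the inequalities $cx\ge\gamma^*$, where $\|c\|\le\beta$ and $\gamma^*=\min_Xcx$ is finite.

We have $P^{(\rho)}\subseteq\hat P$. By Lemma 4.1(iii), $cx\ge\gamma^*-h$ on $\hat P$ for a bounded integer $h$. For each integer $\gamma<\gamma^*$, Lemma 5.3 refutes $P\cap\{cx\le\gamma\}$ in a bounded number of rounds. Now apply Lemma 2.4 $h$ times. ∎

**Corollary 5.4.** *For all $d,k$ there are a finite set $\mathcal F$ of defective pairs, a constant $K$ and a function $f$ with the following property. Let $A$ be a tree-fold $(d,k)$-matrix. Let $\nu(A)$ be the largest $n$ such that $A$ contains the $n$-fold product of a member of $\mathcal F$, or $0$ if there is none. Then*

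$$\nu(A)/K-2\le\rho(A)\le f(\nu(A)).$$

**Proof.** Let $\mathcal F$ consist of the defective pairs that arise from at most $s$ columns of a pair $(C_v,D_v)$ in a tree-fold $(d,k)$-matrix, with the zero rows of the second matrix deleted. This set is finite. If $n$ children of one node yield the same member, then $A$ contains its $n$-fold product. So Theorem 5.1 applies with $\nu=|\mathcal F|\,\nu(A)$. The lower bound is Theorem 3.1. ∎

**Remark.** Briański et al. (2024) show that a matrix whose Graver basis has bounded $\ell_1$-norm is row-equivalent to one with bounded entries and bounded dual treedepth. Row operations preserve the polyhedra in (1.1), and an affine space without integer points is refuted in one round. After this change of rows, Corollary 5.4 therefore decides boundedness of $\rho$ on every class with bounded Graver $\ell_1$-norm.

## 6. Multistage programs have bounded rank

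For a set $I$ of equations of (1.1), let $X(I)$ be the set of non-negative integer vectors that satisfy those equations.

**Theorem 6.1.** *For all $d,k$ there is an $h$ such that, for every multistage $(d,k)$-matrix $A$ and every $b$,*

$$\operatorname{conv}X=\bigcap_{|I|\le h}\operatorname{conv}X(I). \tag{6.1}$$

*Consequently $\rho(A)$ is bounded in terms of $d$ and $k$.*

The first lemma uses convexity on residue classes. This device also appears in Cslovjecsek et al. (2024) and in Eisenbrand and Rothvoss (2025).

**Lemma 6.2.** *If a multistage $(d,k)$-system has no integer solution, then $X(I)=\emptyset$ for some $I$ of bounded size.*

**Proof.** The case $d=0$ is trivial. Let $d\ge1$, and let $x_0$ be the vector of root variables. Once $x_0$ is fixed, the children give independent systems of smaller height. By induction, there is a bounded $h'$ such that the projections on $x_0$ of the sets $X(I)$, $|I|\le h'$, have empty intersection.

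By Theorem 5.1 of Blair and Jeroslow (1982), each projection has the form

$$\{x_0\ge0\text{ integer}\mid f(b_I-Tx_0)\le0\}.$$

Here $T$ is an integer matrix and $f$ is the Gomory consistency test of one of boundedly many matrices. A Chvátal function is affine on each residue class modulo a suitable integer, by induction on its formation. So there is a bounded $N$ such that, on each residue class of $x_0$ modulo $N$, every projection is cut out by a convex set.

Doignon's theorem (Doignon, 1973) states that, if finitely many convex sets in $R^k$ have no common lattice point, then at most $2^k$ of them already have none. Apply it in each of the at most $N^k$ classes, and take the union of the selected sets $I$. ∎

**Lemma 6.3.** *In a multistage $(d,k)$-system, each cone $N(y)$ is generated by integer vectors of bounded $\ell_1$-norm.*

**Proof.** The case $d=0$ is as in Theorem 4.3. Let $d\ge1$. Let $V$ be the set of integer vectors $v$, with $\|v\|\le g$, for which $y_0+v$ is the root part of a point of $X$.

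For a child $j$, let $K_j$ consist of the pairs $(c_j,\varphi)$ with $\varphi(0)=0$ and

$$c_j(x_j-y_j)\ge\varphi(v)$$

whenever $v\in V$ and $x_j$ is a non-negative integer solution of the equations in the subtree of $j$ for $x_0=y_0+v$.

Substitute $x_0=y_0+\sum v\delta_v$ in those equations, and add the constraints $\sum\delta_v=1$ and $\delta_v\ge0$. The result is a multistage system of height at most $d-1$. As in Theorem 4.3, induction shows that $K_j$ has integer generators of bounded $\ell_1$-norm.

We have $c\in N(y)$ exactly when there are $\varphi_j$ with $(c_j,\varphi_j)\in K_j$ and

$$c_0v+\sum_j\varphi_j(v)\ge0\qquad\text{for all }v\in V. \tag{6.2}$$

For necessity, take $\varphi_j(v)$ to be the minimum of $c_j(x_j-y_j)$. For sufficiency, note that every move at $y$ has its root part in $V$.

Write each $(c_j,\varphi_j)$ as a non-negative combination of generators, and $c_0$ as a non-negative combination of signed unit vectors. With slack variables, (6.2) becomes a homogeneous system of $|V|$ equations with bounded integer coefficients, in non-negative unknowns. Its extreme rays have at most $|V|+1$ non-zero entries, which can be taken to be bounded integers. Their images are the required generators. ∎

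**Proof of Theorem 6.1.** If $X=\emptyset$, use Lemma 6.2. Otherwise, by Lemma 6.3, $\operatorname{conv}X$ is defined by integer inequalities $cx\ge\gamma$ with $\|c\|_1$ bounded.

For such an inequality, merge into the root the nodes that own the support of $c$, together with their ancestors. Add the root equation $cx+\sigma=\gamma-1$, with $\sigma\ge0$. This is an inconsistent multistage system with bounded parameters. By Lemma 6.2, $cx\ge\gamma$ is valid for some $X(I)$ with $|I|$ bounded. This proves (6.1).

Each set $I$ in (6.1) involves boundedly many variables, with bounded coefficients. Proposition 2.3(iii) now bounds the rank. ∎

This completes the proof of Theorem 2.8.

**Remark.** By Lemma 6.2, a multistage $(d,k)$-matrix with $m$ rows has a consistency test that is the maximum of $O(m^h)$ Chvátal functions, each of bounded length.

## 7. Examples

**Corollary 7.1.** *Consider the systems*

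$$\sum_{i=1}^nC_ix_i=b_0,\qquad D_ix_i=b_i,\quad x_i\ge0,$$

*in which the dimensions and entries of all $C_i$ and $D_i$ are at most $k$ in absolute value. Suppose each $D_i$ is totally unimodular or has a kernel of dimension at most two. Then the Chvátal rank is bounded in terms of $k$ alone.*

**Proof.** Both conditions pass to column submatrices. By Theorem 5.1, it suffices to show that $\Lambda_F=L_F$ for every face $F$ of the integer hull of such a block.

In dimension at most two, $F$ contains a lattice simplex of its own dimension with no other integer points, and such a simplex is unimodular.

In the totally unimodular case, every integer point of $mF$ is a sum of $m$ integer points of $F$ (Schrijver, 1986, Theorem 19.4). Let $p$ be a rational point in the relative interior of $F$, and let $z\in L_F$. For a suitable large $m$, both $mp$ and $mp+z$ are integer points of $mF$. Hence $z\in\Lambda_F$. ∎

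Thus the depth of the value function is independent of $n$ in each of the following cases:

- programs with $n$ bounded integer variables, a fixed number of further constraints and bounded coefficients, including 0/1 knapsack problems with bounded weights;
- three-way transportation problems of format $p\times q\times n$ with prescribed line sums, for fixed $p$ and $q$;
- integer flows of $n$ commodities in a fixed network.

For a defective pair, return to the tetrahedron of Section 1. Let $D$ express, with slack variables,

$$x_1+x_2+x_3\le2,\qquad x_1\le x_2+x_3,\qquad x_2\le x_1+x_3,\qquad x_3\le x_1+x_2,$$

and let $Cx=x_1+x_2+x_3$. For the whole tetrahedron $F$ we have $CL_F=Z$ and $C\Lambda_F=2Z$. So one linking row and coefficients in $\{0,\pm1\}$ already force linear rank.

The defect belongs to the formulation. Add to each block an integer variable $z$ with $x_1+x_2+x_3=2z$. The inconsistent system of Section 1 then implies $2\sum z_i=n$ with $n$ odd, and is refuted in one round.

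Finally, linking rows and linking variables together can force large rank for a different reason. Consider

$$x_i=x_0\quad(1\le i\le n),\qquad 0\le z\le\sum_{i=1}^nx_i,\qquad z\le n-\sum_{i=1}^nx_i.$$

This system is lattice-equivalent to the triangle with vertices $(0,0)$, $(1,0)$ and $(\tfrac12,\tfrac n2)$, whose Chvátal rank grows linearly in $n$ (Schrijver, 1986, Section 23.3). Here the blocks combine to create a large coefficient. A classification of programs with both kinds of linking would have to include this second obstruction.
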